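# Amplifying Weak Batch Samplers for Bayesian Program Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a poor sampler for a posterior over $n$-bit programs can be made accurate, using only black-box calls to it and to the unnormalized posterior. The sampler completes batches of partial programs. Suppose that, for every $N$, its $N$ answers are jointly within total variation distance $1-1/\mathrm{poly}(nN)$ of the truth, both on empty programs and on average over randomly truncated posterior samples. We show that one can then sample the posterior and estimate its normalizer to accuracy $\varepsilon$ in time $\mathrm{poly}(n/\varepsilon)$. A second algorithm, for samplers with a guarantee on every batch, tolerates much smaller overlap with the truth. It follows that sampling is all-or-nothing for problem families closed under fixing bits and taking products: a polynomial-time sampler with error $1-1/\mathrm{poly}$ yields an almost exact sampler and a fully polynomial approximate counter. Batches cannot be dispensed with. Black-box correction of a sampler that completes one program at a time, with KL divergence $k\in[4\ln n,n]$, takes $\exp(\Theta(\sqrt{nk}))$ calls.

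## 1 Introduction

Bayesian program learning calls for samples from a posterior over programs, and most samplers for this task come with weak guarantees or none. Ellis, Solar-Lezama and Tenenbaum [1] obtain a guarantee by adding random parity constraints [2] to a SAT-based synthesizer. Their guarantee is one-sided. They bound each sampling probability from below, deduce a bound on the KL divergence, and note that this needs no upper bounds. To reduce the error they call the solver more often. This paper asks what such a guarantee is worth with no solver behind it. We show that a much weaker guarantee already suffices for accurate inference, provided that it covers many problems at once.

### 1.1 Motivation and problem statement

Imagine a sampler that answers correctly once in a thousand calls and otherwise returns plausible but biased programs. Checking the programs against the specification does not reveal which calls to trust. Majority votes favor the bias. Importance sampling is unavailable, because the sampler, like the one in [1], does not report the probabilities of its outputs.

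Formally, a program is a string $x\in\{0,1\}^n$ with $n\ge2$. We can evaluate its weight $w(x)\in[0,1]$, a multiple of $2^{-n}$. In [1], $w(x)=2^{-|x|}$ if $x$ meets the specification and $w(x)=0$ otherwise, where $|x|$ is the description length.

For a prefix $u$, let $Z(u)$ be the total weight of its completions. We assume that $Z=Z(\varnothing)$ is positive, and the posterior is $p=w/Z$. A prefix is *live* if $Z(u)>0$. For live $u$, write $p_u$ for the posterior conditioned on $u$, and $\theta(u)$ for the probability that the next bit is 1.

An *example* is a pair $(u,y)$ obtained by drawing $x\sim p$, drawing $i$ uniformly from $\{0,\dots,n-1\}$, and taking the first $i$ bits of $x$ and the bit after them. We write $\nu$ for the law of $u$.

A *batch sampler* takes prefixes $U=(u_1,\dots,u_N)$ and returns a completion of each. Its answer has some law $Q_U$, and different calls use independent randomness. The correct law is $P_U=p_{u_1}\otimes\dots\otimes p_{u_N}$. We measure agreement by the *overlap*
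$$\mathrm{ov}(P,Q)=\sum_z\min(P(z),Q(z))=1-d_{TV}(P,Q).$$
A pointwise bound $Q\ge cP$ gives overlap at least $c$. A bound on KL divergence also suffices, since [5]
$$\mathrm{ov}(P,Q)\ge\tfrac12e^{-D(P\|Q)}.\tag{1}$$
Our running times charge only for writing a query to the sampler or to $w$ and reading the answer.

### 1.2 Sampling and counting by self-reduction

We use two classical results.

**Fact 1** (Sinclair and Jerrum [4]). *Given a function $\hat Z$ with $Z(u)/\rho\le\hat Z(u)\le\rho Z(u)$ for every prefix, one can sample from any $p_u$ to total variation distance $\varepsilon$ in time $\mathrm{poly}(n,\rho,\log(1/\varepsilon))$.*

**Fact 2** (Jerrum, Valiant and Vazirani [3]). *One can estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, from $\mathrm{poly}(n/\varepsilon)$ samples of the distributions $p_u$, each accurate to total variation distance $1/\mathrm{poly}(n/\varepsilon)$.*

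These are usually stated for weights in $\{0,1\}$. Our setting reduces to that one by appending $n$ bits to $x$ and allowing $2^nw(x)$ of their values.

The two facts are asymmetric. The counter may be wrong by a polynomial factor, while the sampler must be almost right.

### 1.3 Algorithmic contribution

We remove this asymmetry for samplers that handle batches.

- An inverse-polynomial overlap, on empty batches and on average over batches drawn from $\nu$, suffices for accurate sampling and counting (Theorem 1).
- If the overlap is at least $c$ on every batch of live prefixes, then one batch size of order $n^4\log(2/c)$ suffices, at cost $\mathrm{poly}(n/c)$ (Theorem 2). This gives the all-or-nothing law (Corollary 1).
- With one prefix per call and KL divergence $k\in[4\ln n,n]$, the optimal black-box cost is $\exp(\Theta(\sqrt{nk}))$ (Theorem 3).

Read in the contrapositive, the first two results are *direct product theorems* for sampling. If a posterior is hard to sample accurately, then it is hard to complete many of its prefixes at once with any noticeable overlap.

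## 2 The sampling algorithm

A *model* is a distribution on programs that we can both sample and evaluate. Our approach is to use the weak sampler to train a list of models, one of which is close to $p$. We do not need to know which one, because importance sampling from their mixture corrects for the others.

A *predictor* is a randomized procedure $g$ that maps prefixes to $[0,1]$. Its error is
$$\Delta(g)=\mathbb E\,(g(u)-\theta(u))^2,$$
where the expectation is over $u\sim\nu$ and the coins of $g$. A predictor defines a random model, in which the bit after $u$ is 1 with probability $g(u)$. We evaluate each $g(u)$ once, when it is first needed, and store the value.

All proofs are in the supplement.

### 2.1 Learning from a weak sampler

Assume for now that true examples are available. Fix $c,\delta\in(0,1]$ and $N$, put $\Lambda=4/(c\delta)$, and suppose that
$$\mathbb E_{U\sim\nu^N}\,\mathrm{ov}(P_U,Q_U)\ge c,\qquad N\ge16\,\delta^{-2}\ln\Lambda.\tag{2}$$

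**The bet.** Draw examples $(u_j,y_j)$ for $j\le N$ and compute predictions $\gamma_j=g(u_j)$. Submit the prefixes to the sampler, and let $a_j$ be the bit it places after $u_j$. We bet that the sampler and the truth depart from our prediction in the same direction. Starting from wealth $\Psi_0=1$, set
$$\sigma_j=\Psi_{j-1}\mathbb 1[\Psi_{j-1}<\Lambda],\qquad \Psi_j=\Psi_{j-1}+\frac\delta4\,\sigma_j\,(y_j-\gamma_j)(a_j-\gamma_j).\tag{3}$$
If $g$ is inaccurate, a correct batch very likely raises our wealth to $\Lambda$. An incorrect batch costs at most the initial wealth of 1. So the bet is profitable on average, even though correct batches are rare.

**The correction.** A profitable bet has a profitable position. A *context* consists of $N$ examples, their predictions $\gamma_j$, and a uniform index $J\in\{1,\dots,N\}$. Given a new prefix $u$ with prediction $\gamma=g(u)$, replace $u_J$ by $u$, call the sampler, and set
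$$h=\frac{\sigma_J}{\Lambda}\,(a_J-\gamma)\in[-1,1].\tag{4}$$
The stake $\sigma_J$ uses labels only at positions before $J$, so we need no label for $u$.

**Proposition 1.** *Assume (2). For any predictor $g$, a random context and an independent $u\sim\nu$,*
$$\mathbb E\big[h\cdot(\theta(u)-\gamma)\big]\ \ge\ \frac cN\left(\frac2\delta\,\mathbb 1[\Delta(g)\ge\delta]-1\right).$$

**The learner.** Put $\xi=c/N$, $T=\lceil\xi^{-2}\rceil$ and $g_0=\frac12$. In round $t$, store a fresh context for $g_t$. To evaluate $g_{t+1}(u)$, evaluate $\gamma=g_t(u)$ once, compute $h$ from that context, and return
$$g_{t+1}(u)=[\gamma+\xi h].\tag{5}$$
The brackets clip to $[0,1]$ and then round, by at most $\xi^2/4$, to a number in $[0,1]$ with $O(\log(2/\xi))$ bits. The learner outputs the model defined by $g_t$ for a uniform $t\in\{0,\dots,T-1\}$.

**Proposition 2.** *Assume (2). Given $TN$ independent samples from $p$, the learner runs in time $\mathrm{poly}(n,N/c)$ and outputs a model $f$ with $\mathbb E\,d_{TV}(p,f)\le n\sqrt{2\delta}$. The model can be sampled and evaluated in time $\mathrm{poly}(n,N/c)$.*

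### 2.2 Getting accurate samples

**The training data.** The learner needs posterior samples, which are what we set out to produce. We take them from a single large batch of empty prefixes. Such a batch is usable with inverse-polynomial probability, so repetition yields a list that contains a good model.

**The resampling step.** Let $\bar f$ be the uniform mixture of the $L$ models in the list. Draw $R$ programs from $\bar f$, give each the importance weight $W(x)=w(x)/\bar f(x)$, and select one with probability proportional to $W$ [11]. If all weights vanish, select any of them.

**Proposition 3.** *Let $0<\varepsilon\le1$, $\eta=\varepsilon/100$ and $R=\lceil L/\eta^2\rceil$. Suppose some model in the list is within total variation distance $\eta$ of $p$. Then the law of the selected program is within $4\eta$ of $p$, and the mean importance weight lies in $(1\pm\varepsilon)Z$ with probability at least $0.95$.*

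---

**Algorithm 1** AMPLIFY

---

**Input:** batch sampler, weights $w$, exponent $A$, accuracy $\varepsilon$
**Output:** a program and an estimate of $Z$

1. Set $\eta=\varepsilon/100$ and $\delta=\eta^2/(8n^2)$.
2. Take the least $N$ with $N\ge16\delta^{-2}\ln(4/(c\delta))$, where $c=(nN)^{-A}$. Set $T=\lceil(N/c)^2\rceil$.
3. Take the least $G\ge1$ with $2^{-G}\le c_0/2$, where $c_0=(nGTN)^{-A}$.
4. Repeat $\lceil(2/c_0)\ln(1/\eta)\rceil$ times:
   - Submit $GTN$ empty prefixes, and split the answers into $G$ equal groups.
   - Run the learner on each group, and add the $G$ models to the list.
5. Resample as in Proposition 3. Return the selected program and the mean importance weight.

---

**Theorem 1.** *Fix $A\ge1$. Suppose that for every $N\ge1$,*
$$\mathrm{ov}\big(p^{\otimes N},Q_{(\varnothing,\dots,\varnothing)}\big)\ge(nN)^{-A}\qquad\text{and}\qquad\mathbb E_{U\sim\nu^N}\,\mathrm{ov}(P_U,Q_U)\ge(nN)^{-A}.$$
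*Then AMPLIFY runs in time $(n/\varepsilon)^{O_A(1)}$. The law of its program is within total variation distance $\varepsilon$ of $p$, and its estimate lies in $(1\pm\varepsilon)Z$ with probability at least $0.9$.*

The sampler may be wrong on most batches, and wrong most of the time on the rest. By (1), it is enough that its expected excess log loss on these two kinds of batch is $O(\log(nN))$.

### 2.3 Tolerating much smaller overlap

AMPLIFY asks for a training batch of size $\mathrm{poly}(1/c)$, which is too large when overlap decays quickly with batch size. A guarantee on every batch lets us use far fewer examples.

**The candidates.** Suppose the overlap is at least $c$ on all batches of live prefixes. Put
$$\ell=\lceil n^{5/4}\rceil,\qquad B=\lceil(2/c)\ln\ell\rceil,\qquad M=n\lceil\ln B\rceil.$$
Given $M$ prefixes, submit $\ell^2$ copies of each in one batch. For each prefix, record the frequency with which the next bit is 1, clipped to $[1/\ell,1-1/\ell]$. We call this vector a *candidate*.

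**The vote.** Store $M$ examples and a uniform index $J\le M$. To predict at $u$, replace $u_J$ by $u$ and generate $B$ candidates. Weight each candidate by the likelihood it assigns to $y_1,\dots,y_{J-1}$, and return the weighted mean of their $J$th entries.

**Proposition 4.** *With true examples, this predictor defines a model $f$ with $\mathbb E\,D(p\|f)\le C_0$, where $C_0$ is an absolute constant.*

Such models need not be accurate, but Fact 1 can finish the job.

**Proposition 5.** *Suppose that for each prefix $u$ we can build a random model on its completions which, when $u$ is live, has overlap at least $\beta$ with $p_u$ with probability at least $\beta$. Then we can sample from any $p_u$ to total variation distance $\varepsilon$ by building and using $\mathrm{poly}(n,1/\beta,\log(1/\varepsilon))$ models.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that for some $N\ge Cn^4\ln(2/c)$, every batch $U$ of $N$ live prefixes has $\mathrm{ov}(P_U,Q_U)\ge c$. Then one can sample from $p$ to total variation distance $\varepsilon$ in time $\mathrm{poly}(N,1/c,\log(1/\varepsilon))$. One can also estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time $\mathrm{poly}(N,1/c,1/\varepsilon)$.*

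## 3 Consequences and lower bounds

### 3.1 An all-or-nothing law

Consider a family of instances $I$, each defining a weight function on $n\le|I|$ bits that can be evaluated in polynomial time. Call the family *closed* if, from $I$ and live prefixes $u_1,\dots,u_N$, one can build in polynomial time another instance of the family whose posterior is $p_{u_1}\otimes\dots\otimes p_{u_N}$, up to a polynomial-time map on its programs.

A class of sketches is closed if it allows holes to be filled and sketches to be placed side by side. Independent sets of bipartite graphs are also closed, since fixing a bit deletes vertices and a product is a disjoint union.

**Corollary 1.** *Suppose a closed family has a polynomial-time sampler with total variation error at most $1-|I|^{-A}$, for some constant $A$. Then it has a sampler with error $\varepsilon$ running in time $\mathrm{poly}(|I|,\log(1/\varepsilon))$, and a fully polynomial randomized approximation scheme (FPRAS) for $Z$.*

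*If the weak sampler's running time and inverse overlap are instead $2^{|I|^{o(1)}}$, the same conclusions hold with an extra factor $2^{|I|^{o(1)}}$ in the running times.*

For example, consider counting independent sets in bipartite graphs [14]. Either this problem has an FPRAS, or for every $A$ each polynomial-time sampler has error above $1-|I|^{-A}$ on infinitely many graphs.

The corollary also has a description-length reading. Suppose that, under some polynomial-time decoder with access to $I$, a $|I|^{-A}$ fraction of the posterior mass has codewords of length at most $\log_2(1/p(x))+A\log_2|I|$. Since $p(x)\ge2^{-2n}$ on the support, only polynomially many lengths are relevant. Decoding a random string of a random length therefore gives inverse-polynomial overlap. So in a closed family, near-optimal descriptions that are easy to *decode* suffice for efficient Bayesian inference, even if we are given no way to find them.

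### 3.2 The cost of working without batches

A *single-prefix sampler* returns one completion of $u$, with law $q_u$.

**Theorem 3.** *Let $4\ln n\le k\le n$. Suppose we have black-box access to $w$ and to a single-prefix sampler with $D(p_u\|q_u)\le k$ for every live $u$.*

1. *One can sample from $p$ to total variation distance $\varepsilon$ in time $\exp(O(\sqrt{nk}))\cdot\mathrm{polylog}(1/\varepsilon)$.*
2. *For large $n$, any algorithm that achieves total variation distance $1/2$ on all such inputs makes $\exp(\Omega(\sqrt{nk}))$ queries in the worst case.*

Thus logarithmic KL divergence can be removed in polynomial time when it holds for batches, but costs $\exp(\Theta(\sqrt{n\log n}))$ when it holds for one prefix at a time.

## 4 Discussion

### 4.1 Related work

The closest result is Fact 1, which amplifies a weak counter [4]. Recent work extends it to average-case errors in a value function [15] and studies its query cost [16]. These algorithms receive numerical estimates. Analyses of importance sampling under bounded divergence [17, 18] likewise assume that density ratios can be evaluated up to a constant. Adar [19] recovers probabilities from exact prefix-conditional samples. Our input is a sampler that reports no numbers and is usually wrong. Cai and Hemachandra [20] prove an amplification result in a similar spirit for exact counting from short lists of guesses.

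Direct product theorems for *functions* are well established [6, 7]. From them we borrow the idea of hiding a query among inputs whose answers are known. In our setting the correct answer is random, the known answers must themselves come from the faulty sampler, and the result is one sampler rather than a list. Direct product theorems for sampling have been studied in restricted computational models [22, 23]. Aaronson [21] uses many copies of a distribution to relate sampling to search, for algorithms that succeed with high probability.

Several other ingredients are standard. Proposition 1 combines testing by betting [25] with a next-bit argument in the style of Yao [8]. Update (5) is least-squares boosting [9, 10]. Proposition 4 uses the Bayesian mixture bound [12], and Proposition 5 uses Knuth's estimator [13]. The proof of Proposition 3 applies Jensen's inequality as in Proposition 2 of [1]. Compression with an efficient encoder as well as an efficient decoder is related to sampling in [24].

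### 4.2 Limitations of the approach

Our hypothesis concerns the batch as a whole. It holds for the sampler of [1], whose guarantee does not depend on the size of the formula. It also holds for a sampler that secretly picks one of polynomially many strategies at random, one of them correct, and applies it to the entire batch. It generally fails for $N$ independent runs of an imperfect sampler, whose overlap decays exponentially in $N$.

The polynomials in our running times are large, so the algorithms establish equivalences and are not meant for practical use. We do not construct a new weak sampler for any particular problem. Theorem 3 concerns black-box access, and its lower bound says nothing about $k<4\ln n$.

### 4.3 Future work

We have not optimized the batch size in Theorem 2, and it would be useful to know the smallest size that permits polynomial-time correction. Corollary 1 also suggests a route to new approximation schemes: design a sampler that is right only rarely and cannot tell when.

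---

# Supplement

## 1 Proofs

We repeatedly use the following consequence of the definition of overlap:
$$\mathrm{ov}(P,Q)\ge c\ \text{ and }\ P(E)\ge1-c/2\quad\Longrightarrow\quad Q(E)\ge c/2.\tag{6}$$
Applying the same randomized map to $P$ and $Q$ cannot reduce their overlap, so $E$ may also depend on later random choices.

### Proof of Proposition 1

Consider the bet (3), and write $z_j=(y_j-\gamma_j)(a_j-\gamma_j)\in[-1,1]$. Wealth is always nonnegative. We claim that
$$\mathbb E\,\Psi_N\ge\frac2\delta\,\mathbb 1[\Delta(g)\ge\delta].\tag{7}$$

Suppose $\Delta(g)\ge\delta$, and first let the answers come from $P_U$. Given $(u_j,\gamma_j)$, the bits $y_j$ and $a_j$ are then independent with mean $\theta(u_j)$. So the $z_j$ are independent with mean $\Delta(g)$. By Hoeffding's inequality, $\sum_jz_j\ge N\delta/2$ except with probability
$$e^{-N\delta^2/8}\le\Lambda^{-2}\le c/2.$$
On this event, using $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$,
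$$\sum_j\ln\Big(1+\frac\delta4z_j\Big)\ge\frac{N\delta^2}8-\frac{N\delta^2}{16}\ge\ln\Lambda.$$
Hence $\Psi_N\ge\Lambda$, whether or not the betting stopped early.

Now let the answers come from $Q_U$. By (2), the two joint laws of $U$ and its completions have overlap at least $c$. The $y_j$ and $\gamma_j$ are generated from $U$ in the same way in both experiments. So (6) gives $\Psi_N\ge\Lambda$ with probability at least $c/2$. Since $\Lambda c/2=2/\delta$, this proves (7).

Next, telescope (3). Conditioned on $U$, the predictions, the sampler's answer and the earlier labels, $y_j$ has mean $\theta(u_j)$. Therefore
$$\mathbb E\,\Psi_N-1=\frac{\delta N}4\,\mathbb E\big[\sigma_J\,(\theta(u_J)-\gamma_J)(a_J-\gamma_J)\big].$$
The pair $(u_J,\gamma_J)$ is independent of $J$ and of the other stored examples and predictions, and it has the law of $(u,\gamma)$. Since $\delta\Lambda/4=1/c$, the right side equals $(N/c)\,\mathbb E[h\cdot(\theta(u)-\gamma)]$. Combining this with (7) proves the proposition. $\square$

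### Proof of Proposition 2

Let $\Delta_t=\Delta(g_t)$, which is a function of the earlier contexts. Clipping cannot increase the squared error, and rounding adds at most $\xi^2/2$. Conditioning on the earlier contexts, Proposition 1 and $|h|\le1$ give
$$\mathbb E\,\Delta_{t+1}\le\Delta_t-2\xi\,\mathbb E[h\cdot(\theta(u)-\gamma)]+\tfrac32\xi^2\le\Delta_t-\frac{4\xi^2}\delta\,\mathbb 1[\Delta_t\ge\delta]+\tfrac72\xi^2.$$
Take expectations and sum over $t<T$. Since $\Delta_T\ge0$ and $\Delta_0\le\frac14\le\xi^2T/4$, we obtain
$$\frac1T\sum_{t<T}\mathbb P[\Delta_t\ge\delta]\le\delta.$$
As $\Delta_t\le1$, a uniform $t$ has $\mathbb E\,\Delta_t\le2\delta$.

Coupling $p$ and $f$ one bit at a time gives
$$\mathbb E\,d_{TV}(p,f)\le n\,\mathbb E\,|g_t(u)-\theta(u)|\le n\sqrt{2\delta}.$$
Evaluating $g_t$ takes $t$ calls, so storing all the contexts takes at most $NT^2$. Sampling or evaluating $f$ takes $n$ evaluations of the predictor. $\square$

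### Proof of Proposition 3

Let $f$ be the good model, and let $H=\{x:0<p(x)\le2f(x)\}$. On the rest of the support $p-f\ge p/2$, so $p(H)\ge1-2\eta$. On $H$ we have $W\le2LZ$. Also $\mathbb E_{\bar f}W\le Z$.

Let $S$ be the sum of $R-1$ independent importance weights. By Jensen's inequality, each $x\in H$ is selected with probability
$$R\,\bar f(x)\,\mathbb E\frac{W(x)}{W(x)+S}\ge\frac{R\,w(x)}{2LZ+RZ}=\frac{p(x)}{1+2L/R}.$$
The total variation distance is therefore at most $2\eta+2L/R\le4\eta$.

Split the mean weight into its contributions from $H$ and from the complement of $H$. The first has expectation in $[(1-2\eta)Z,Z]$ and variance at most $2LZ^2/R\le2\eta^2Z^2$. By Chebyshev's inequality, it is within $\varepsilon Z/2$ of its expectation except with probability $0.001$. The second is nonnegative with expectation at most $2\eta Z$. By Markov's inequality, it is at most $\varepsilon Z/2$ except with probability $0.04$. $\square$

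### Proof of Theorem 1

The right side of the condition in step 2 grows only logarithmically in $N$, so $N=O_A(\delta^{-3})$. Similarly $G=O_A(\log(nTN))$. All parameters are thus $(n/\varepsilon)^{O_A(1)}$, and (2) holds. The learner's running time does not depend on whether its data are correct.

Suppose the programs in one iteration of step 4 were independent samples from $p$. We have $n\sqrt{2\delta}=\eta/2$. By Proposition 2 and Markov's inequality, each group would independently give a model within $\eta$ of $p$ with probability at least $\frac12$. Some group would succeed with probability at least $1-2^{-G}\ge1-c_0/2$.

By (6), the actual iteration succeeds with probability at least $c_0/2$. So the final list contains a good model except with probability $\eta$. Proposition 3 now gives total variation error at most $5\eta\le\varepsilon$, and a correct estimate with probability at least $0.94$. $\square$

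### Proof of Proposition 4

Fix live prefixes $u_1,\dots,u_M$ and put $\theta_j=\theta(u_j)$. Let $F$ be the sum of the absolute errors of the unclipped frequencies in one candidate. With correct answers $\mathbb EF\le M/(2\ell)$, and each of the $M\ell^2$ independent bits changes $F$ by at most $\ell^{-2}$. McDiarmid's inequality gives
$$\mathbb P[F>M/\ell]\le e^{-M/2}\le1/B\le c/2.$$
By (6), each actual candidate $a$ satisfies $\sum_j|a_j-\theta_j|\le2M/\ell$ with probability at least $c/2$. All $B$ candidates fail this test with probability at most $1/\ell$.

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. For $a\in[1/\ell,1-1/\ell]$ and $\theta\ge a$,
$$\mathrm{kl}(\theta,a)\le\theta\ln\frac\theta a=(\theta-a)\ln\frac\theta a+a\ln\frac\theta a\le|\theta-a|\ln(e\ell).$$
The case $\theta<a$ is symmetric. Taking the minimum over the $B$ candidates,
$$\mathbb E\min_a\sum_j\mathrm{kl}(\theta_j,a_j)\le\frac{3M\ln(e\ell)}\ell.\tag{8}$$

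Now draw $M$ independent examples, generate $B$ candidates from their prefixes, and let $g_j$ be the vote at position $j$. The probabilities that $g_1,\dots,g_M$ assign to the labels multiply to the average likelihood of the candidates. This is at least $1/B$ times the likelihood of any one candidate. Given the prefixes and candidates, the labels are independent with means $\theta_j$. Taking logarithms and expectations gives
$$\sum_j\mathbb E\,\mathrm{kl}(\theta_j,g_j)\le\ln B+\mathbb E\min_a\sum_j\mathrm{kl}(\theta_j,a_j).$$

Replacing $u_J$ by an independent $u\sim\nu$ does not change the law of the prefixes and the labels before $J$. By the chain rule and (8),
$$\mathbb E\,D(p\|f)=n\,\mathbb E\,\mathrm{kl}(\theta(u),g(u))\le\frac{n\ln B}M+\frac{3n\ln(e\ell)}\ell=O(1).\qquad\square$$

### Proof of Proposition 5

Build a model $f$ for $u$, draw $x\sim f$, and put $W=w(x)/f(x)$. Then $\mathbb EW\le Z(u)$. In particular $W=0$ when $u$ is not live.

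Let $u$ be live. The set $\{x:p_u(x)<\beta f(x)/2\}$ contributes at most $\beta/2$ to the overlap. So when the overlap is at least $\beta$, the complement of this set has $f$-mass at least $\beta/2$. It follows that
$$\mathbb P[W\ge\beta Z(u)/2]\ge\beta^2/2.$$

The maximum of $\lceil6/\beta^2\rceil$ independent copies of $W$ is thus at least $\beta Z(u)/2$, except with probability $e^{-3}$. By Markov's inequality it is at most $70Z(u)/\beta^2$, except with probability $0.1$.

Let $\hat Z(u)$ be the median of $O(n+\log(1/\varepsilon))$ such maxima. With probability at least $1-\varepsilon/2$, both bounds hold for all prefixes at once. Compute each value on demand, store it, and apply Fact 1 with $\rho=70/\beta^2$ and accuracy $\varepsilon/2$. $\square$

### Proof of Theorem 2

If $c\le2^{-n}$, enumerate all programs. Otherwise put $G=\lceil\log_2(2/c)\rceil=O(n)$. For large enough $C$, both $M\ell^2$ and $GM$ are at most $N$. We pad smaller batches with empty prefixes and discard the extra answers, which preserves the overlap guarantee.

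Submit $GM$ empty prefixes and split the answers into $G$ groups. Build the model of Proposition 4 from a uniformly chosen group.

With true samples, each group would independently give $D(p\|f)\le2C_0$ with probability at least $\frac12$. Some group would do so with probability at least $1-c/2$. By (6), the chosen group does so with probability at least $c/(2G)$. By (1), the resulting model then has overlap at least $e^{-2C_0}/2$ with $p$.

The same construction works below any prefix $u$, with $u$ in place of the empty prefix. So Proposition 5 applies with $1/\beta=O(n/c)$. Fact 2 gives the estimate of $Z$. $\square$

### Proof of Corollary 1

Take $N=|I|^5$. Closure turns the weak sampler into a batch sampler, by running it on instances of size $|I|^{O(1)}$. On batches containing a prefix that is not live, we cut the computation off at its time bound and return arbitrary completions.

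The overlap $c$ on live batches satisfies $\ln(1/c)=O(\log|I|)$ in the first case and $\ln(1/c)=|I|^{o(1)}$ in the second. In both cases $N\ge Cn^4\ln(2/c)$ for large $|I|$, so Theorem 2 applies. Small instances are handled by enumeration. $\square$

## 2 Accuracy and runtime without batches

### 2.1 Upper bound in Theorem 3

Split the bits after a prefix $u$ into blocks of length $d=\lceil\sqrt{nk}\rceil$, the last possibly shorter. At each block boundary $v$, draw $16n2^d$ completions. Let $f(\cdot\mid v)$ be the equal mixture of the empirical law of the next block and the uniform law.

We claim that, with probability at least $\frac12$, we have $f(y\mid v)\ge q_v(y)/4$ for every $v$ and every next block $y$. If $q_v(y)\le2^{1-d}$, the uniform part suffices. Otherwise a Chernoff bound shows that the empirical frequency falls below $q_v(y)/2$ with probability at most $e^{-4n}$. There are at most $2^{n+1}$ pairs $(v,y)$, so the claim follows.

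On this event, (1) shows that $f(\cdot\mid v)$ has overlap at least $e^{-k}/8$ with the true law of the next block, at every live $v$. The minimum of two products is at least the product of the minima. Hence
$$\mathrm{ov}(f,p_u)\ge(e^{-k}/8)^{\lceil n/d\rceil}=\exp(-O(\sqrt{nk})).$$
The model is built on demand, and Proposition 5 completes the proof. $\square$

### 2.2 Lower bound in Theorem 3

We construct a random posterior in which almost all the weight passes through a hidden first symbol. The sampler disguises that symbol, and the cost of testing it grows geometrically with the number of later levels.

**The posterior.** Put
$$b=\lfloor k/250\rfloor,\qquad m=2^b,\qquad r=\Big\lfloor\sqrt{n/(250b)}\Big\rfloor\ge1.$$
Let $K$ be the least power of two with $K\ge(r+1)b+7$. For large $n$ we have $b\ge4$, $K\le4(r+1)b$ and $rb=\Theta(\sqrt{nk})$.

A program is a sequence of *steps*, each consisting of $K$ free bits followed by a symbol. A prefix that ends just after the free bits of a step is a *node*. Each node has an independent uniform *pad*. The *decoded symbol* is the XOR of the pad with the symbol that follows the node.

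Level 0 is a single gate step. Each of the levels $1,\dots,r$ consists of a target step, a key step and a gate step. A state $s\in\{0,\dots,K-1\}$ starts at $K-1$ and is updated by the decoded symbols:

- A **target** has $\log_2K$ bits and names a state $\tau$. It leaves $s$ unchanged.
- A **key** has $8K$ bits. If it has $l$ leading zeros, then $s$ moves to the nearest state within distance $\lfloor(8K-l)/4\rfloor$ of $\tau$. So $s$ is unchanged if $l\le4K$ or $\tau=s$, and $s$ becomes $\tau$ if $l=8K$.
- A **gate** has $b$ bits. If they are all zero, the gate is *open* and $s$ is unchanged. Otherwise it is *closed* and $s$ becomes 0.

This uses at most $13K(r+1)\le250r^2b\le n$ bits. Any remaining bits are free and belong to level $r$. A program with final state $s$ has weight $2^{s-n}$.

Pads only permute symbols. So under $p$ the free bits are uniform, and the law of the decoded symbols does not depend on the pads.

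At a given position, let $V(s)$ be the expectation of $2^{\text{final state}}$ from state $s$ when the remaining symbols are uniform. Every update is 1-Lipschitz in $s$, so
$$V(s')\le2^{|s-s'|}V(s).\tag{9}$$
Just after level 0,
$$V(K-1)\ge2^{K-1}m^{-r}(1-r2^{-4K})\ge32m,\qquad V(0)\le1+r2^{-3K}\le2.$$
Consequently, for every choice of pads,
$$p(\text{the level-0 gate is open})\ge16/17.\tag{10}$$

**The sampler.** Given a prefix whose next bit lies in level $i$, the sampler fills the rest of level $i$ uniformly. If $i<r$, let $s$ be the resulting state, and draw a uniform state $\tau$.

- If $\tau=s$, it fills the target and key steps of level $i+1$ uniformly.
- Otherwise it fills them with uniform free bits and the decoded symbols $\tau$ and $0^{8K}$.

It then completes the program exactly from the posterior.

We check the divergence. We have $q_u\ge q'_u/K$, where $q'_u$ is uniform through the key step of level $i+1$ and exact afterwards. (If $i=r$, it is uniform throughout.) In the chain rule for $D(p_u\|q'_u)$, only two targets, two keys and one gate can contribute. A target contributes at most $\ln K$, and the gate at most $b\ln2$.

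Consider a partly written key. If its decoded part contains a 1, the rest is uniform under $p$. Otherwise let $j$ count its further leading zeros. Under the uniform law, each value of $j$ has probability at most $2^{-j}$, and $j=0$ has probability at least $\frac12$. By (9), the posterior density $\rho$ relative to the uniform law is at most $2\cdot2^{\lceil j/4\rceil}\le4\cdot2^{j/4}$. The key therefore contributes at most
$$\ln\mathbb E_{\mathrm{unif}}\,\rho^2\le\ln\Big(16\sum_{j\ge0}2^{-j/2}\Big)\le\ln55.$$
Altogether $D(p_u\|q_u)\le3\ln K+b\ln2+9$. This is at most $k$ for large $n$, because $K\le n$ and $k\ge4\ln n$.

**An ideal experiment.** Fix an algorithm. We may assume that each sampler call also reveals the weight of its answer, and that the algorithm queries the weight of its final output. Suppose it makes at most $Q$ queries in total. A program is *visited* once it has been returned or its weight has been queried, and the nodes on it are then visited too.

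The ideal experiment answers a call in level $i$ by appending uniform bits. If $i<r$, it also draws decoded symbols for the later levels: a uniform target $\tau$, the key $0^{8K}$, and an exact posterior continuation from state $\tau$. If the answer's nodes in those levels were all unvisited, it *plants* them, choosing their pads to produce these decoded symbols. Otherwise it plants nothing.

Every other node is *unplanted* and has an independent uniform pad. Weights are computed as before, except that unplanted key steps never change the state.

We couple this with the real experiment by revealing pads only when they are needed. At an unvisited node, a uniform pad with a prescribed decoded symbol has the same law as a uniform symbol with a planted pad. So on unvisited nodes the real sampler also appends uniform bits and plants. The exception is the case $\tau=s$, where it leaves the first target and key unplanted. Consider two bad events:

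1. The first node of an answer in level $i+1$ was already visited. Because its free bits are uniform, this has total probability at most $Q^22^{-K}$.
2. A visited program has more than $4K$ decoded leading zeros at a key that is unplanted in the real experiment. The real pads at these keys can be drawn independently of the whole ideal experiment, so this has probability at most $Qr2^{-4K}$.

Until one of these events occurs, the experiments give the same answers. Indeed, keys that are unplanted in the real experiment leave the state unchanged there. They also do so in the ideal experiment, where they are either unplanted or have target equal to the incoming state. A target pad that differs between the experiments affects only keys of this kind, because a key is planted only together with its target node.

**Information travels slowly upward.** We now work in the ideal experiment. Call a visited program *transparent below level $i$* if, at every level after $i$, its gate node is unplanted and its gate is open. In that case, call its prefix through the level-$i$ gate *exposed*. Let $E_i$ be the expected number of exposed prefixes at level $i$. Then $E_r\le Q$.

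If a program is not transparent below level $i$, its weight does not depend on the pads of unplanted level-$i$ gates. To see this, take a later gate that is closed or planted. A closed gate sets the state to 0. At a planted gate, the incoming state is determined by the planting call's own decoded symbols, which began by resetting the state to $\tau$.

Condition on all randomness except the pads of unplanted level-$i$ gates. The sampler's answers and plantings never consult these pads. So the entire run can be simulated by asking, for each exposed prefix at an unplanted level-$i$ gate, only whether its gate is open.

Each gate node has one open symbol among $m$. Each of the first $m/2$ distinct questions at a node therefore finds it with conditional probability at most $2/m$. The expected number of nodes that receive more than $m/2$ questions is at most $2E_i/m$. So the expected number of nodes whose open symbol is found is at most $4E_i/m$.

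Every exposed prefix at level $i-1$ leads to such a node, and distinct prefixes lead to distinct nodes. Hence $E_{i-1}\le4E_i/m$, and
$$E_0\le Q(4/m)^r\le Q\,2^{-rb/2}.$$

**Conclusion.** Level-0 gates are never planted. Condition on all randomness except their pads. The run does not depend on these pads until a level-0 prefix is exposed. So whether any is exposed is already determined. If none is, the output's first gate is open with probability $1/m$.

Returning to the real experiment, the output's first gate is open with probability at most
$$\frac1m+Q\,2^{-rb/2}+Q^22^{-K}+Qr2^{-4K}.$$
If $Q\le2^{rb/4}$, this is at most $1/16+o(1)$, and the same bound holds for some fixed choice of pads. By (10), the algorithm's total variation error on that input exceeds $1/2$. So any successful algorithm has $Q>2^{rb/4}=\exp(\Omega(\sqrt{nk}))$. $\square$
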